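# Robust Multi-Agent Reinforcement Learning with Mismatched Simulators: Why Memory Is Needed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for robust Markov games assume that all agents start from one nominal model. We ask what happens when each agent trains alone on its own simulator, known only to lie within total variation distance $\sigma$ of the real environment. The answer depends on whether policies have memory. For Markov policies with horizon $H$, every training method, distributionally robust or not, can be left with a constant equilibrium gap by a mismatch of $2^{-\Omega(H)}$. If the agents share a random seed during training, the optimal gap with $S$ states is $S^{1/4}\sqrt\sigma$, up to logarithms and factors polynomial in the horizon and the number of actions. We then give a deterministic algorithm whose policies use public randomization and remember a vector of promised payoffs. Its gap is of order $\sqrt\sigma$, independent of $S$ and polynomial in the horizon and the number of agents. The square root is optimal. The algorithm also works from polynomially many separately collected samples, whereas Markov policies trained without a shared seed need exponentially many.

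## 1 Introduction

Vehicles, trading programs and energy controllers are built by different parties and meet only after deployment. Multi-agent reinforcement learning (MARL) models their interaction as a Markov game (Shapley, 1953) and seeks an equilibrium, such as a Nash equilibrium (NE) or a coarse correlated equilibrium (CCE). Training takes place in simulation, so the equilibrium has to survive the move to the real environment.

### 1.1 Mismatched simulators in MARL

Shi, Mazumdar, Chi and Wierman (2024a) argue that strategic interaction magnifies errors in the environment model, and that MARL needs solutions that stay consistent across similar environments. Their remedy is the distributionally robust Markov game, for which they give the algorithm DR-NVI and sample complexity bounds. Their theorems concern a single joint policy computed from a single dataset. Consistency across environments is supported by an example.

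**Example: fishing protection, revisited.** *In that example, a fisher and an officer play a game with a parameter $p$. The equilibrium switches from (fish illegally, patrol) to (fish legally, do not patrol) at $p=0.05$. With uncertainty level $0.005$, the robust equilibria at $p=0.049$ and $p=0.051$ coincide. However, the switch has only moved to $p=0.045$. A robust fisher trained at $0.044$ breaks the law, while a robust officer trained at $0.046$ does not patrol. The pair is far from equilibrium.*

This difficulty is specific to general-sum games. A single agent loses $O(H^2\sigma)$ from a model error $\sigma$, and so do two zero-sum opponents with different simulators. General-sum agents must also agree on which equilibrium they are playing. Kearns, Mansour and Singh (2000) already noted that their planner requires the players to follow a common run. This leads to the question studied here:

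> *Can agents trained on slightly different simulators form an equilibrium of the real environment, and how large a mismatch can they tolerate?*

### 1.2 Main contributions

Consider $n$ agents with $A_i$ actions each, and put $m=n+\sum_iA_i$. The agents cannot communicate. During play they see the states, the joint actions, and public random signals that carry no information about the environment.

- *An upper bound independent of the state space.* We propose soft promise value iteration (SPVI). Policies that it computes from different simulators form an NE of the real game with public signals, up to a gap of
$$\widetilde O\big(n\sqrt{mH^5\sigma}\big).$$
With three or more agents, no method improves the exponent of $\sigma$.

- *Lower bounds for Markov policies.* With two agents and two actions each, every method that outputs Markov policies has CCE gap $\Omega(1)$ at mismatch $2^{-H/30}$, unless the agents share a training seed. With a shared seed the gap is still
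$$\Omega\big(\min\{1,\,S^{1/4}\sqrt\sigma\}\big).$$
We match this dependence on $S$ and $\sigma$. Both lower bounds also hold for robust equilibria.

The table shows the largest mismatch compatible with a small gap $\varepsilon$. It omits logarithms and factors polynomial in $H$ and $m$.

| Setting | Tolerable mismatch |
|---|---|
| One agent, or two zero-sum agents | $\varepsilon$ |
| General-sum, Markov policies, no shared seed | at most $2^{-\Omega(H)}$ |
| General-sum, Markov policies, shared seed | $\varepsilon^2/\sqrt S$, for $H\gtrsim\log(S/\varepsilon)$ |
| General-sum, memory, no seed needed | $\varepsilon^2$, tight for NE when $n\ge3$ |

**Notation.** We write $[k]=\{1,\dots,k\}$, $\mathsf{TV}$ for total variation distance and $\mathsf{KL}$ for Kullback–Leibler divergence. The notation $\widetilde O$ hides logarithmic factors. Constants are not optimized.

## 2 Background: Standard and Robust Markov Games

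**Standard Markov games.** A game has a set $\mathcal S$ of $S$ states, joint actions $a\in\mathcal A=\prod_i\mathcal A_i$, horizon $H$, known rewards $r_{i,h}(s,a)\in[0,1]$, and a kernel $P$ with rows $P_{h,s,a}=P_h(\cdot\mid s,a)$. We write $V_i^{\pi,P}(s)$ for agent $i$'s expected total reward from the initial state $s$ under a policy profile $\pi$.

**Robust Markov games.** The rectangular uncertainty set of radius $\sigma$ is
$$\mathcal U^\sigma(P)=\{Q:\ \mathsf{TV}(Q_{h,s,a},P_{h,s,a})\le\sigma\ \text{ for all }h,s,a\}.$$
The robust value at uncertainty level $\varrho$ is $\inf_{Q\in\mathcal U^\varrho(P)}V_i^{\pi,Q}(s)$. For Markov policies it obeys the robust Bellman equation, which takes the infimum row by row (Iyengar, 2005; Shi et al., 2024a). Coupling the trajectories gives
$$|V_i^{\pi,Q}(s)-V_i^{\pi,P}(s)|\le H^2\sigma/2\qquad\text{for }Q\in\mathcal U^\sigma(P).\tag{1}$$
The $O(H^2\sigma)$ bounds quoted in the introduction follow by applying (1) to optimal and maximin policies.

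## 3 Markov Games with Mismatched Simulators

### 3.1 Policies and solution concepts

On arriving at $s_h$, all agents see a *public signal* $\xi_h$. It is uniform on $[0,1]$ and independent of the past. The agents then act, and the joint action is observed.

A *policy* maps the observed history to a mixed action. It is *Markov* if it depends only on $(h,s_h,\xi_h)$. The signal can implement any correlated Markov policy, so this class includes all the policies considered by Shi et al. (2024a).

Define
$$\mathsf{gap}^P_{\mathsf{NE}}(\pi;s)=\max_i\ \sup_{\pi_i'}\ \big\{V_i^{(\pi_i',\pi_{-i}),P}(s)-V_i^{\pi,P}(s)\big\},$$
where $\pi_i'$ ranges over all policies. Zero gap means an NE of the game with public signals, also called a sunspot equilibrium. If $\pi$ ignores the signals, this is the ordinary NE gap.

Restricting $\pi'_i$ to policies that ignore the signals defines $\mathsf{gap}^P_{\mathsf{CCE}}\le\mathsf{gap}^P_{\mathsf{NE}}$. Omitting $s$ means taking the maximum over $s$. The *robust CCE gap* of a Markov profile uses robust values and Markov deviations. Our upper bounds are for NE and our Markov lower bounds are for CCE.

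### 3.2 Training rules

The real kernel $P$ is unknown. Agent $i$ holds a simulator $P^i\in\mathcal U^\sigma(P)$ and never sees the other simulators.

A *training rule* $\Phi$ consists of measurable maps $\pi_i=\Phi_i(P^i,\omega,\omega_i)$. Here $\omega$ is a shared random seed and the $\omega_i$ are independent private seeds. The rule may depend on the rewards and on $\sigma$. It is *seedless* if it does not use $\omega$, and *Markov* if it always outputs Markov policies.

We evaluate $\pi=(\pi_1,\dots,\pi_n)$ in $P$ after training. A deviator therefore knows the trained policies but cannot foresee the signals.

### 3.3 Separate sampling from generative models

In the finite-sample setting, agent $i$ draws $N$ independent next states from each row of $P^i$ and forms the empirical kernel $\widehat P^i$. Samples are not shared.

## 4 Algorithm and Theory

### 4.1 Soft promise value iteration

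Nash value iteration selects an equilibrium at each step and passes its value backward, so each selection can magnify earlier errors. SPVI instead passes backward the cost of delivering *every* payoff vector. Selection is postponed until play, and happens only along the realized trajectory.

**Grids and constraints.** Fix a temperature $\tau>0$, and set
$$G=\lceil 3Hm/\tau\rceil,\qquad \iota=\log(HG+1).$$
The set of *promises* is $\mathcal W=\{0,1/G,\dots,H\}^n$. Let $\mathcal X$ be the set of product distributions $x=x_1\times\dots\times x_n$ in which each $x_i$ has probabilities in $\frac1G\mathbb Z$. Then $\log|\mathcal W|=n\iota$ and $\log|\mathcal X|\le m\iota$. For a function $f$ on a finite set, $\mathsf{Gibbs}(f)$ is the distribution proportional to $e^{-f/\tau}$.

There are $m$ constraints $c$, each with an action distribution $x^c$ and a sign $\chi_c$:

- For $c=(i,\circ)$, obedience should pay agent $i$ at least its promise. Here $x^c=x$ and $\chi_c=-1$.
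- For $c=(i,b)$ with $b\in\mathcal A_i$, playing $b$ should pay at most the promise. Here $x^c=\delta_b\times x_{-i}$ and $\chi_c=1$.

Put $\bar x=\sum_cx^c$. In formulas indexed by $c$, the letter $i$ denotes the agent of $c$.

**Backward recursion.** Given a model $Q$, start from $D_{H+1}(s,w)=\|w\|_\infty$. Fix $(h,s,w,x)$ and put $f_c(s',w')=D_{h+1}(s',w')+\chi_cw'_i$. A *continuation rule* $\mu$ assigns a distribution $\mu_{a,s'}$ on $\mathcal W$ to each $(a,s')$. Its violation of constraint $c$ is
$$\ell_c(\mu)=\mathbb E_{a\sim x^c,\ s'\sim Q_{h,s,a},\ w'\sim\mu_{a,s'}}\big[\chi_c(r_{i,h}(s,a)-w_i)+f_c(s',w')\big].$$
Let $F_h(s,w,x)$ be the minimum of the convex function
$$\mathcal J(\mu)=\tau\log\sum_ce^{\ell_c(\mu)/\tau}+\tau\sum_{a,s'}\bar x(a)\,Q_h(s'\mid s,a)\,\mathsf{KL}(\mu_{a,s'}\,\|\,\mathrm{unif}),\tag{2}$$
and set
$$D_h(s,w)=-\tau\log\Big(\frac1{|\mathcal X|}\sum_{x\in\mathcal X}e^{-F_h(s,w,x)/\tau}\Big).\tag{3}$$

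On pairs $(a,s')$ of positive weight in (2), the minimizer is unique and interior. Its first-order condition reads
$$\mu_{a,s'}=\mathsf{Gibbs}\Big(\sum_c\lambda_c\frac{x^c(a)}{\bar x(a)}f_c(s',\cdot)\Big),\qquad\lambda=\mathsf{Gibbs}(-\ell(\mu)).\tag{4}$$
The remaining pairs affect neither $\mathcal J$ nor $\lambda$. We define $\mu$ there by (4) as well, with $0/0=0$. This matters because the real environment may make transitions that $Q$ excludes.

**Execution.** Agents draw from these distributions by correlated sampling (Lemma 1), so that nearby distributions usually give the same outcome. Each signal is split into two independent parts for this purpose.

> **Algorithm 1: SPVI for agent $i$.**
>
> *Training.* From the agent's own model $Q$, compute (2)–(4) for $h=H,\dots,1$.
>
> *Play.* At step $h=1,\dots,H$:
>
> 1. Use the first part of $\xi_h$ to draw a promise $w_h$. For $h=1$, draw from $\mathsf{Gibbs}(D_1(s_1,\cdot))$. For $h>1$, draw from $\mu_{a_{h-1},s_h}$, where $\mu$ is the rule (4) for $(h-1,s_{h-1},w_{h-1},x_{h-1})$.
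> 2. Use the second part to draw $x_h$ from $\mathsf{Gibbs}(F_h(s_h,w_h,\cdot))$.
> 3. Play a private draw from the $i$-th factor of $x_h$.

The policy stores only $(s_{h-1},w_{h-1},x_{h-1},a_{h-1})$.

### 4.2 Equilibrium gap: upper and lower bounds

We begin with the guarantee for SPVI, proved in Appendix B.

**Theorem 1 (Upper bound for SPVI).** *Let $P^1,\dots,P^n\in\mathcal U^\sigma(P)$. Consider either of two cases.*

*(a) Agent $i$ runs SPVI on $P^i$, and $\bar\sigma=\sigma>0$.*

*(b) Agent $i$ runs SPVI on $\widehat P^i$, and $\bar\sigma=\sigma+C\sqrt{n\log(SHmN/\delta)/N}$, where $\delta\in(0,1)$ and $C$ is a large universal constant.*

*With $\tau=\sqrt{H^3\bar\sigma/m}$, the deployed profile satisfies*
$$\mathsf{gap}^P_{\mathsf{NE}}(\pi)\le48\,n\,\iota\sqrt{mH^5\bar\sigma}.$$
*This holds always in case (a), and with probability at least $1-\delta$ in case (b).*

No comparable guarantee exists for Markov policies. The next two statements are proved in Appendix C.

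**Theorem 2 (Lower bound for Markov policies).** *There are universal constants $c_0,S_0>0$ with the following property. Let $S\ge S_0$, $H\ge800$ and $2^{-H/30}\le\sigma\le1$. For two agents with two actions each, there are rewards and a state $s_0$ such that every Markov training rule admits kernels $P$ and $P^1,P^2\in\mathcal U^\sigma(P)$ with*
$$\mathbb E\,\mathsf{gap}^P_{\mathsf{CCE}}(\pi;s_0)\ \ge\ \begin{cases}c_0&\text{if the rule is seedless},\\ c_0\min\{1,S^{1/4}\sqrt\sigma\}&\text{in general}.\end{cases}$$
*For each $\varrho\le1/H$, the same statement holds for the robust CCE gap at uncertainty level $\varrho$.*

**Corollary 1.** *Let $S\ge S_0$ and $H\ge800$. Suppose two agents query the real environment separately, possibly adaptively, share no seed, and output Markov policies. To guarantee an expected CCE gap of at most $c_0/2$ in every game, they need a budget of at least $c_02^{H/30}/(4H)$ queries each.*

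The last two results show that the exponents above are sharp. They are proved in Appendices D and E.

**Theorem 3 (Upper bound for Markov policies).** *There is a Markov training rule with a shared seed, whose policies ignore the signals, such that for all $P^1,\dots,P^n\in\mathcal U^\sigma(P)$,*
$$\mathbb E\,\mathsf{gap}^P_{\mathsf{NE}}(\pi)\le\widetilde O\big(\sqrt{nm}\,H^{7/4}S^{1/4}\sqrt\sigma\big).$$

**Theorem 4 (Lower bound for all policies).** *Let $n=3$, $A_i=S=H=2$ and $\sigma\in(0,1]$. There are rewards such that every training rule has $\mathbb E\,\mathsf{gap}^P_{\mathsf{NE}}(\pi)>\sqrt\sigma/32$ for some $P$ and $P^1,P^2,P^3\in\mathcal U^\sigma(P)$.*

**Distributional robustness does not give consistency.** Running DR-NVI separately on each simulator is a Markov training rule, whatever uncertainty levels and equilibrium subroutine it uses. Theorem 2 therefore applies to it. The failure persists when the target is a robust equilibrium whose radius $1/H$ is exponentially larger than the mismatch.

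**Memory removes the dependence on the state space.** Take $\sigma=S^{-1/2}$ and $H=\lceil15\log_2S\rceil$. Every Markov rule has constant worst-case gap, even with a shared seed, while SPVI has gap $\widetilde O(S^{-1/4})$. By contrast, Markov policies are optimal in rectangular single-agent robust control (Iyengar, 2005).

**Sample efficiency without pooled data.** By Theorem 1(b), $N=\widetilde O(n^5m^2H^{10}/\varepsilon^4)$ samples per row add at most $\varepsilon$ to the gap. The total is nearly linear in $S$, and polynomial in all parameters when $n$ is fixed. Corollary 1 thus separates policies with memory from Markov policies exponentially.

**Technical challenges and insights.** In the upper bound, a continuation rule has dimension proportional to $S$, so the agents cannot afford to agree on all of it. They need to agree only at the next state that occurs. Regularizing both the rule and the constraint multipliers makes this likely, even after a deviation.

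In the lower bound, a training rule may mix, ignore a small fraction of the states, and place its discontinuities at random. We build a circuit in which undecided gates cannot multiply, while differences between two runs double at every layer. A reversible random walk then finds a long path of simulators that avoids the discontinuities.

## 5 Related Works

**Robust Markov games.** Following Shi et al. (2024a), the dependence of the sample complexity on the joint action space was removed for other uncertainty sets by Shi et al. (2024b) and Jiao and Li (2024), and for the original sets by Wang (2026). These works use one nominal kernel and a joint training procedure.

**Sensitivity of equilibria.** Subramanian, Sinha and Mahajan (2021) show that an equilibrium of one shared approximate model is an approximate equilibrium of the true game. Xie et al. (2020) observe that exact CCE values are not Lipschitz in the payoffs. The closest work to Theorem 1 is Neyman (2026), who obtains uniformly continuous selections of approximate sunspot and correlated equilibria using partitions of unity. Our concern is the quantitative tolerance, and how it depends on the state space and the policy class.

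Coordination under private models is studied by Anwar et al. (2023) for cooperative games with a common prior. Chains of nearly identical information go back to Rubinstein (1989).

**Replicability and correlated sampling.** Correlated sampling is due to Broder (1997), Kleinberg and Tardos (2002) and Holenstein (2009). Gibbs selection is the exponential mechanism of McSherry and Talwar (2007). Shared seeds underlie replicable learning (Impagliazzo et al., 2022; Karbasi et al., 2023). Theorem 3 adapts these tools, and its square-root dependence on dimension has the same origin as in Raz (2011) and Kindler et al. (2008).

**Promises and circuits.** Promised payoffs come from Abreu, Pearce and Stacchetti (1990), and Murray and Gordon (2007) use them in Markov games. Daskalakis, Golowich and Zhang (2023) and Jin, Muthukumar and Sidford (2023) simulate circuits in turn-based games to prove computational hardness. Our staggered thresholds follow the purification idea of Deligkas et al. (2022), and the expansion argument is that of Sipser and Spielman (1996). Our lower bounds make no computational assumption.

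## 6 Conclusion

When agents train on different simulators, strategic interaction magnifies the mismatch, and no Markov training rule prevents this. Public randomization together with a remembered promise restores a guarantee that does not depend on the number of states.

Several questions remain. We do not claim that the powers of $H$, $n$ and $m$ are optimal. SPVI needs observed actions and enumerates grids that are exponential in $m$. By (1), Theorem 1 extends to robust values at level $\varrho$ with an extra $H^2\varrho/2$; we do not know whether this term can be removed for large $\varrho$.

## A Preliminaries

**Lemma 1 (Correlated sampling).** *On a finite set $Y$, one uniform random variable generates a sample from every distribution $p$ simultaneously, such that the samples for $p$ and $p'$ differ with probability at most $\|p-p'\|_1$.*

*Proof.* Generate independent uniform points $(y_k,u_k)\in Y\times[0,1]$. For $p$, output the first $y_k$ with $u_k<p(y_k)$. The first point accepted by either $p$ or $p'$ is accepted by both with probability $\sum\min(p,p')/\sum\max(p,p')\ge1-\|p-p'\|_1$. ∎

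**Lemma 2 (Gibbs distributions).** *Let $p=\mathsf{Gibbs}(f)$ and $p'=\mathsf{Gibbs}(f')$ on $Y$. Then*
$$\mathbb E_pf\le-\tau\log\Big(\frac1{|Y|}\sum_ye^{-f(y)/\tau}\Big)\le\min f+\tau\log|Y|,\tag{5}$$
$$\tau\|p-p'\|_1^2\le\tau\,\mathsf{KL}(p\|p')+\tau\,\mathsf{KL}(p'\|p)=\langle f'-f,\ p-p'\rangle.\tag{6}$$
*In particular, $\|p-p'\|_1\le\|f-f'\|_\infty/\tau$ and $\mathsf{KL}(p\|p')\le\|f-f'\|_\infty^2/\tau^2$.*

*Proof.* The middle term of (5) equals $\mathbb E_pf+\tau\mathsf{KL}(p\|\mathrm{unif})$, and keeping only the largest summand gives its upper bound. The inequality in (6) is Pinsker's. The equality holds because $\tau\log(p/p')$ and $f'-f$ differ by a constant. Hölder's inequality gives the last two claims. ∎

**Lemma 3 (Rounding).** *If a one-shot game with payoffs $q_i:\mathcal A\to[0,H]$ has an NE with payoff vector $v$, then some $x\in\mathcal X$ satisfies $\chi_c(\mathbb E_{x^c}q_i-v_i)\le\tau/3$ for all $c$.*

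*Proof.* At the NE these expressions are nonpositive. Round each factor to the grid, moving each probability by at most $1/G$. Each $x^c$ moves by at most $m/G$ in total variation, and $Hm/G\le\tau/3$. ∎

## B Proof of Theorem 1

Put $\eta=3\tau mn\iota$. The claimed bound equals $16H\eta$, so we may assume $\eta\le1$. Then $\tau\le1$ and $\iota\ge1$. Superscripts indicate the model used in the recursion.

**Step 1: some promise has small cost.** Fix any model $Q$. Let $v_h(s)\in[0,H+1-h]^n$ be the values of a Markov NE of $Q$ obtained by backward induction. We claim that
$$0\le D_h(s,w)\le\|w-v_h(s)\|_\infty+(H+1-h)\eta.\tag{7}$$
This holds at $H+1$. Assume it at $h+1$.

For the lower bound, the sum $\ell_{(i,\circ)}+\sum_bx_i(b)\ell_{(i,b)}$ is twice an expectation of $D_{h+1}$, so it is nonnegative. Hence $\mathcal J\ge\max_c\ell_c\ge0$, and $D_h\ge0$.

For the upper bound, take $x$ from Lemma 3 for the payoffs $r_{i,h}(s,a)+Q_{h,s,a}v_{h+1,i}$. Let $\mu_{a,s'}$ be the point mass at a grid point within $1/G\le\tau/3$ of $v_{h+1}(s')$. Then
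$$\ell_c(\mu)\le\|w-v_h(s)\|_\infty+\tau+(H-h)\eta\qquad\text{for all }c.$$
Passing from $\max_c\ell_c$ to $\mathcal J$ adds at most $\tau\log m+\tau mn\iota$. By (5), passing to $D_h$ adds at most $\tau m\iota$. Since $\tau(1+\log m+mn\iota+m\iota)\le\eta$, (7) follows.

In particular, $0\le D_h\le2H$. By (5), the initial promise satisfies
$$\mathbb E\,D_1(s_1,w_1)\le H\eta+1/G+\tau n\iota\le2H\eta.\tag{8}$$

**Step 2: agents with the true model keep their promises.** Let $\pi^\star$ be the profile in which every agent runs SPVI on $P$. All agents then make identical draws of $w_h$ and $x_h$. Condition on a history up to the draw $w_h=w$ at state $s$. We claim two bounds on agent $i$'s expected remaining reward in $P$:

- if it obeys, it receives at least $w_i-D^P_h(s,w)$;
- under any unilateral deviation, it receives at most $w_i+D^P_h(s,w)$.

Both hold at $H+1$, where we imagine one more promise being drawn. Assume them at $h+1$ and condition also on $x_h=x$. Obedience yields at least $w_i-\ell_{(i,\circ)}(\mu)$. Playing $b$ and continuing arbitrarily yields at most $w_i+\ell_{(i,b)}(\mu)$. Each $\ell_c(\mu)$ is at most $F_h(s,w,x)$, whose expectation over $x$ is at most $D_h(s,w)$ by (5). This proves the claim, and (8) gives
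$$\mathsf{gap}^P_{\mathsf{NE}}(\pi^\star)\le4H\eta.\tag{9}$$

**Step 3: the recursion is stable.** Fix a second model $Q$. For $D\in\{D^P_{h+1},D^Q_{h+1}\}$ and $\theta\in[-1,1]^{n+1}$, let
$$\psi_{s'}=\mathsf{Gibbs}\Big(w'\mapsto\theta_0D(s',w')+\sum_{j=1}^n\theta_jw'_j\Big).$$
The *tests at step $h$* are the following functions of $s'$, over all such $D$ and $\theta$ and all $i$:
$$\mathbb E_{w'\sim\psi_{s'}}[D(s',w')\pm w'_i]\qquad\text{and}\qquad\tau m\,\mathsf{KL}(\psi_{s'}\|\mathrm{unif}).$$
Each test takes values in an interval of length $3H$. Call $Q$ *$\beta$-accurate* if $|(Q_{h,s,a}-P_{h,s,a})g|\le\beta$ for every row and every test $g$ at step $h$.

**Lemma 4.** *Let $Q$ be $\beta$-accurate, and put $\Delta=2H\beta$. Then $\|D_h^Q-D_h^P\|_\infty\le\Delta$ and $\|F_h^Q-F_h^P\|_\infty\le\Delta$ for all $h$. Moreover, for every $(h,s,w,x)$ and every constraint $c$,*
$$\mathbb E_{a\sim x^c,\ s'\sim P_{h,s,a}}\big\|\mu^P_{a,s'}-\mu^Q_{a,s'}\big\|_1\le\sqrt2\,\Delta/\tau.$$

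*Proof.* Write $\Delta_h=\|D_h^Q-D_h^P\|_\infty$, so that $\Delta_{H+1}=0$. Fix $(h,s,w,x)$. By (4), for each $a$, both $s'\mapsto\mu^P_{a,s'}$ and $s'\mapsto\mu^Q_{a,s'}$ have the form $\psi$.

Let $\mu$ be either rule. Start from $\ell_c(\mu)$ in the model that produced $\mu$. Changing the kernel costs at most $\beta$, by accuracy. Then changing $D_{h+1}$ costs at most $\Delta_{h+1}$. Thus
$$|\ell_c^Q(\mu)-\ell_c^P(\mu)|\le\Delta_{h+1}+\beta.\tag{10}$$
The second term of (2) changes by at most $\beta$, because $\bar x/m$ is a probability distribution. Evaluating each objective at the other's minimizer gives $|F_h^Q-F_h^P|\le\Delta_{h+1}+2\beta$. The map (3) is nonexpansive in the supremum norm, so $\Delta_h\le2(H+1-h)\beta$. This proves the first claim, and shows that (10) is at most $\Delta$.

For the second claim, use unprimed symbols for $P$ and primed symbols for $Q$. Let $\mathbb E_c$ denote expectation over $a\sim x^c$ and $s'\sim P_{h,s,a}$. Put
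$$U^2=\sum_c\mathbb E_c\|\mu-\mu'\|_1^2,\qquad\Lambda=\|\lambda-\lambda'\|_1,$$
$$e_c=\mathbb E_c\langle f_c,\mu-\mu'\rangle=\ell^P_c(\mu)-\ell^P_c(\mu').$$
Apply (6) to the two rules (4) at $(a,s')$, multiply by $\bar x(a)P_h(s'\mid s,a)$, and sum. Since $\|f'_c-f_c\|_\infty\le\Delta$ and $\mathbb E_c\|\mu-\mu'\|_1\le U$, we get
$$\tau U^2\le\sum_c\mathbb E_c\langle\lambda'_cf'_c-\lambda_cf_c,\ \mu-\mu'\rangle\le-\langle e,\lambda-\lambda'\rangle+\Delta U.$$
Applying (6) to $\lambda$ and $\lambda'$, and using (10), gives
$$\tau\Lambda^2\le\langle\ell^P(\mu)-\ell^Q(\mu'),\ \lambda-\lambda'\rangle\le\langle e,\lambda-\lambda'\rangle+\Delta\Lambda.$$
The cross terms cancel on addition, leaving
$$\tau(U^2+\Lambda^2)\le\Delta(U+\Lambda)\le\sqrt2\,\Delta\sqrt{U^2+\Lambda^2}.$$
Hence $U\le\sqrt2\Delta/\tau$. ∎

**Step 4: every agent's model is $3H\bar\sigma$-accurate.** In case (a) this follows from the range of the tests.

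In case (b), fix an agent $i$ and a step $h$, and condition on its samples at later steps. This fixes $D^{\widehat P^i}_{h+1}$, and hence all tests at step $h$. The samples at step $h$ remain independent.

Move $\theta$ along a segment of $\ell_\infty$ length $t$. The exponent defining $\psi$ changes by a function $z$ with $\|z\|_\infty\le(n+2)Ht/\tau$. Along the segment, the derivatives of the two kinds of tests are $\mathrm{Cov}_\psi(z,D\pm w'_i)$ and $\tau m\,\mathrm{Cov}_\psi(z,\log\psi)$. Both are at most $3H\|z\|_\infty$ in absolute value, the second because $\mathbb E_\psi|\log\psi|\le n\iota$.

Since $1/\tau\le\sqrt{mN}$, a net of $(HmN)^{O(n)}$ values of $\theta$ approximates every test within $H/N$. Apply Hoeffding's inequality with a union bound over the tests in the net, the agents, and the at most $SHm^n$ rows. With probability $1-\delta$, every test $g$ satisfies
$$|(\widehat P^i_{h,s,a}-P^i_{h,s,a})g|\le3HC\sqrt{n\log(SHmN/\delta)/N}.$$
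Adding the mismatch $3H\sigma$ proves the claim.

**Step 5: combining the estimates.** We may now take $\Delta=6H^2\bar\sigma$. Run $\pi^\star$ in $P$, either unchanged or with one agent following an arbitrary deviation. Along this run, compare each draw with the one that agent $j$'s own model would give from the same signal and the same previous draws.

By Lemmas 1, 2 and 4, the draws of $w_1$ and of each $x_h$ differ with probability at most $\Delta/\tau$. Given the history through $x_h$, the law of $a_h$ is a mixture of the distributions $x_h^c$. The next signal is fresh. So each later promise differs with probability at most $\sqrt2\Delta/\tau$.

A union bound shows that, except with probability $3nH\Delta/\tau$, no agent ever draws differently. On that event the deployed profile generates the same trajectory. Each value, with or without the deviation, therefore changes by at most $3nH^2\Delta/\tau$. With (9),
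$$\mathsf{gap}^P_{\mathsf{NE}}(\pi)\le12H\tau mn\iota+\frac{36nH^4\bar\sigma}{\tau}\le48\,n\,\iota\sqrt{mH^5\bar\sigma}.\qquad∎$$

## C Proof of Theorem 2

### C.1 Constructing hard instances

For $y\in\mathbb F_2^d$, let $|y|$ be its fraction of nonzero coordinates. Put $\alpha=1/(100e^6)$. The following standard fact is proved in Appendix C.3.

**Lemma 5.** *For every $d$ there are permutations $\phi_1,\dots,\phi_7$ of $[d]$ such that the linear map $(My)_j=\bigoplus_ky_{\phi_k^{-1}(j)}$ satisfies $|My|\ge3|y|$ whenever $|y|\le\alpha$.*

Define the universal constants
$$B=\lceil72/\alpha\rceil,\qquad\zeta=\frac1{4(B+1)},\qquad\gamma=\frac\zeta7,\qquad c_1=\frac{\gamma\zeta^2}{4B},\qquad S_0=600B+5.$$
Set
$$d_0=\min\Big\{\Big\lfloor\frac{S-5}{3B}\Big\rfloor,\Big\lceil\frac{400}{\sigma^2}\Big\rceil\Big\}\ge200,\qquad d=Bd_0,\qquad L=\lfloor H/9\rfloor-1.$$
The assumptions on $H$ and $\sigma$ give
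$$2^{19}\sigma^{-5/2}\le2^{19+H/12}<2^{L-1}.\tag{11}$$

**The circuit.** There are layers $\ell=0,\dots,L$, each with $d$ gates. Agent 1 owns the even layers and agent 2 the odd layers. Gates in layer 0 are *sensors*. Every other gate has seven *comparisons* $(u_k,t_k)$, each consisting of a gate in the preceding layer and a threshold.

- Layer 1 has one gate for each $(u,b)\in[d_0]\times[B]$. All seven of its comparisons are $(u,b/(B+1))$.
- In layers $\ell\ge2$, comparison $k$ of gate $j$ is $(\phi_k^{-1}(j),k/(B+1))$.

Within a layer, each pair (input, threshold) is used by at most one gate.

**The game.** The states are $s_0$, absorbing states $\top_1,\top_2,\bot$, and states $z_j,(j,0),(j,1)$ for $j\in[d]$. Any remaining states are unused. Unspecified transitions are self-loops. The kernel $P_p$ is indexed by $p\in[0,1]^{d_0}$, and we put $p_j=1/2$ for $j>d_0$.

The layers are played in the order $L,L-1,\dots,0$, with eight steps each. In the first step of layer $\ell$, state $z_j$ moves to $(j,0)$. Also, with probability $1/(\ell+1)$, state $s_0$ moves to $(j,0)$ for a uniform $j$. Thus play leaves $s_0$ for a uniformly random gate of the circuit.

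In the next seven steps, the owner chooses bits $b_1,\dots,b_7$. The other agent's actions have no effect. When $b_k$ is chosen in state $(j,e)$, one of two things happens.

- With probability $\gamma$ there is a *probe*. If $b_k=0$, play moves to $\top_{\text{owner}}$ with probability $t_k$, and to $\bot$ otherwise. If $b_k=1$, play moves to $z_{u_k}$. For a sensor, $t_k=1/2$, and $b_k=1$ instead leads to $\top_{\text{owner}}$ with probability $p_j$ and to $\bot$ otherwise.
- Otherwise, if $k<7$, play moves to $(j,e\oplus b_k)$. If $k=7$, it moves to $\top_{\text{other agent}}$ when $e\oplus b_7=1$, and to $\bot$ when $e\oplus b_7=0$.

Agent $i$ earns 1 in $\top_i$ during the last $R=H-8(L+1)\ge L+1$ steps. All other rewards are zero. So its value is $R$ times its probability of *winning*, that is, of reaching $\top_i$. Also, $P_{p'}\in\mathcal U^\sigma(P_p)$ whenever $\|p-p'\|_\infty\le\sigma$.

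**Outputs and regrets.** Fix a Markov profile $\pi$, and write $g_p(\pi)=\mathsf{gap}^{P_p}_{\mathsf{CCE}}(\pi;s_0)$. At each state only the owner's marginal matters, so $g_p(\pi)\ge0$.

The *output* $x_{\ell,j}$ of a gate is the probability that $b_1\oplus\dots\oplus b_7=1$, given that the gate is entered and not probed. It depends only on the owner's policy, and not on $p$. Probes occur independently of the actions. Hence the non-owner's winning probability $\tilde x_{\ell,j}$ from this gate satisfies
$$|\tilde x_{\ell,j}-x_{\ell,j}|\le7\gamma=\zeta.$$

For gate $(\ell,j)$, put $q_k=\tilde x_{\ell-1,u_k}$, or $q_k=p_j$ if it is a sensor. By switching to $b_k=\mathbf 1\{q_k>t_k\}$ in this gate alone, its owner raises its winning probability from the gate by
$$\mathrm{reg}_{\ell,j}=\sum_{k=1}^7\gamma(1-\gamma)^{k-1}\,|q_k-t_k|\ \mathbb P\big(b_k\ne\mathbf 1\{q_k>t_k\}\big).\tag{12}$$
Here the bits have their law in an unprobed run, and $(1-\gamma)^{k-1}\ge1/2$. A best response is optimal from all gates simultaneously. Since the first gate is uniform and $R\ge L+1$, summing over the two agents gives
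$$\sum_{\ell,j}\mathrm{reg}_{\ell,j}\le2d\,g_p(\pi).\tag{13}$$

Sensor $j\le d_0$ *misreads* $p$ if $|x_{0,j}-\mathbf 1\{p_j>1/2\}|>\zeta$. Seven equal bits have parity equal to that bit. So a misreading sensor has regret at least $\gamma\zeta|p_j-1/2|/2$, and (13) gives
$$\frac1{d_0}\sum_{j\le d_0}|p_j-\tfrac12|\ \mathbf 1\{j\text{ misreads }p\}\le g_p(\pi)/c_1.\tag{14}$$

**Chains of profiles.** Call $\pi$ *sound* if $g_p(\pi)\le c_1$ for some $p$. Call $\pi$ and $\pi'$ *compatible* if $\pi$, $\pi'$, $(\pi_1,\pi_2')$ and $(\pi_1',\pi_2)$ are all sound. A sensor *flips* between two profiles if its output is within $\zeta$ of 0 in one and within $\zeta$ of 1 in the other. The key fact, proved in Appendix C.3, is the following.

**Lemma 6.** *Suppose consecutive profiles in $\pi^0,\dots,\pi^J$ are compatible, and at least $d_0/32$ of the sensors $j\le d_0$ flip between $\pi^0$ and $\pi^J$. Then $J\ge2^{L-1}$.*

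### C.2 Establishing the lower bound

Suppose a Markov rule satisfies
$$\mathbb E\,g_p\big(\Phi_1(P_p),\Phi_2(P_{p'})\big)\le\varepsilon\qquad\text{whenever }\|p-p'\|_\infty\le\sigma.\tag{15}$$
For suitable $\varepsilon$ we construct a chain that contradicts Lemma 6.

**Step 1: seedless rules.** Let $\varepsilon=c_1/128$ and $J=\lceil1/\sigma\rceil$. Obtain $\pi^0,\dots,\pi^J$ by independent training runs at the parameters $p^u=(u/J,\dots,u/J)$.

Let $E_u$ be the event that all four combinations of $\pi^u$ and $\pi^{u+1}$ have gap at most $c_1/8$ in agent 1's simulator. By Markov's inequality, $\mathbb P(E_u^c)\le1/4$.

The event $E_u$ is independent of $(E_0,\dots,E_{u-2})$. So the probabilities $\rho_u=\mathbb P(E_0\cap\dots\cap E_{u-1})$ satisfy $\rho_{u+1}\ge\rho_u-\rho_{u-1}/4$, with $\rho_0=\rho_{-1}=1$. By induction $\rho_{u+1}\ge\rho_u/2$. Hence all the events hold for some outcome.

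For that outcome, (14) shows that at most a quarter of the sensors misread at each endpoint. At least half therefore flip. Lemma 6 gives $J\ge2^{L-1}$, contradicting (11).

**Step 2: a random walk for rules with a seed.** Let $T$ be the power of two with $d_0/400<T\le d_0/200$. Put
$$\varepsilon=2^{-21}c_1\min\{1,T^{1/4}\sqrt\sigma\},\qquad\beta=2^{20}\varepsilon/c_1\le\tfrac12,\qquad K=\lfloor c_1/(16\varepsilon)\rfloor.$$
By the choice of $d_0$, $\varepsilon$ is at least a universal constant times $\min\{1,S^{1/4}\sqrt\sigma\}$.

For $\theta$ in the torus $(\mathbb R/2\pi\mathbb Z)^{d_0}$, set $p_j(\theta)=\frac12+\beta\sin\theta_j$. Let $\pi(\theta)$ be the profile trained at $p(\theta)$, using the same shared and private seeds for every $\theta$.

A *move* goes from $\theta$ to $\theta'=\theta+\nu/\sqrt T$, where $\nu$ is uniform on $\{\pm1\}^{d_0}$. Divide the move into $K$ equal pieces. Each piece changes $p$ in supremum norm by at most
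$$\frac{\beta}{K\sqrt T}\le\frac{2^{25}\varepsilon^2}{c_1^2\sqrt T}\le\sigma.$$
Call the move *good* if both of the following hold:

- the profiles at the two ends of every piece are compatible;
- at each of $\theta$ and $\theta'$, at most $d_0/64$ sensors misread.

A move is good exactly when its reversal is good.

Take $\theta$ uniform, and average over the seeds as well. By (15), the first condition fails with probability at most $4K\varepsilon/c_1\le1/4$. For the second, note that $\mathbb P(|\sin\theta_j|<2^{-10})\le2^{-10}$. By (14), the expected fraction of misreading sensors is at most
$$2^{-10}+\frac{2^{10}\varepsilon}{c_1\beta}=2^{-9}.$$
So each endpoint fails with probability at most $1/8$. We can therefore fix the seeds so that a move from a uniform point is good with probability at least $1/2$.

**Step 3: a long sequence of good moves.** Define
$$(\mathcal Tf)(\theta)=\mathbb E_\nu\big[\mathbf 1\{\theta\to\theta'\text{ is good}\}f(\theta')\big].$$
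This operator is self-adjoint for the uniform probability measure. By Cauchy–Schwarz,
$$\langle1,\mathcal T^{2k}1\rangle=\|\mathcal T^k1\|_2^2\ge\langle1,\mathcal T^k1\rangle^2,$$
a case of the inequality of Blakley and Roy (1965). Thus a walk $\theta^0,\dots,\theta^T$ from a uniform point makes only good moves with probability at least $2^{-T}$.

Now consider the unconditioned walk. Let $Z$ be the total displacement of coordinate $j$. The signs of $\sin\theta^0_j$ and $\sin\theta_j^T$ differ with probability
$$\frac{\mathbb E\,\mathrm{dist}(Z,2\pi\mathbb Z)}\pi\ge\frac{1-\mathbb E\cos Z}\pi=\frac{1-\cos^T(1/\sqrt T)}\pi\ge\frac{1-e^{-1/2}}\pi>\frac18.$$
The coordinates are independent. By Hoeffding's inequality, fewer than $d_0/16$ signs change with probability at most $e^{-d_0/128}<2^{-T}$.

Some walk therefore makes only good moves and changes at least $d_0/16$ signs. At most $d_0/32$ sensors misread at one of its endpoints, so at least $d_0/32$ flip. Its pieces form a chain of length
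$$KT\le2^{17}\sigma^{-1/2}\,T\le2^{19}\sigma^{-5/2}.$$
This contradicts Lemma 6 and (11). So (15) fails, as required.

**Step 4: robust gaps.** Turn one unused state into an absorbing state $\star$ that pays both agents 1 at every step. Replace each row, except those of $\bot$, by $(1-\varrho)\cdot\text{row}+\varrho\,\delta_\star$. Distances between kernels do not increase.

By backward induction, under any Markov profile $\star$ has the largest robust value and $\bot$ has value zero. The worst case in each modified row is therefore to move the mass $\varrho$ from $\star$ to $\bot$. So robust values at the original states equal the original values discounted by $1-\varrho$ per step.

Play from $s_0$ in the original game is absorbed before any reward is paid. Every value at $s_0$ is thus multiplied by the same factor,
$$\frac1R\sum_{h=H-R+1}^H(1-\varrho)^{h-1}\ge1/e.$$
The gap is multiplied by this factor too. This completes the proof of Theorem 2. ∎

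**Proof of Corollary 1.** Regard learners with budget $N$ as a seedless Markov rule, and take $\sigma=2^{-H/30}$. Their queries to $P^1$ and $P^2$ can be coupled with queries to $P$ so that all answers agree, except with probability $2N\sigma$. Gaps in our instances lie in $[0,H]$. So Theorem 2 gives $c_0\le c_0/2+2HN\sigma$. ∎

### C.3 Proof of the auxiliary facts

**Proof of Lemma 5.** Choose the permutations independently and uniformly. For $1\le z\le\alpha d$, the probability that the seven images of some $z$-set all lie in a set of size $5z$ is at most
$$\binom dz\binom d{5z}\Big(\frac{5z}d\Big)^{7z}\le\Big(\frac{25e^6z}d\Big)^z\le4^{-z}.$$
These bounds sum to less than 1. So for some choice, the $7z$ images of every such set hit at least $5z$ points. At least $2\cdot5z-7z=3z$ points are then hit exactly once. If the set is the support of $y$, each of these points is a nonzero coordinate of $My$. ∎

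**Proof of Lemma 6.** Put $\kappa=2/B\le\alpha/36$. For $\ell\ge1$, let $y_\ell\in\mathbb F_2^d$ have coordinates $\mathbf 1\{x_{\ell,j}>1/2\}$. Let $\Gamma_\ell(x_{\ell-1})$ be the vector of *ideal outputs* $\bigoplus_k\mathbf 1\{x_{\ell-1,u_k}>t_k\}$. The map $\Gamma_\ell$ does not depend on $p$.

*Step 1: a sound profile computes the circuit approximately.* Call a gate *faulty* if its regret exceeds $\gamma\zeta^2/2$. By (13), a sound profile has at most $d_0$ faulty gates in total.

Call a comparison $(u,t)$ in layer $\ell$ *critical* if $|x_{\ell-1,u}-t|<2\zeta$. Thresholds are $4\zeta$ apart, and each pair is used by at most one gate. Hence each input causes a critical comparison in at most one gate. An input within $\zeta$ of 0 or 1 causes none.

Let $\mathcal E_\ell$ be the set of gates in layer $\ell\ge1$ that are faulty or have a critical comparison. For any other gate, each $q_k-t_k$ has the sign of $x_{\ell-1,u_k}-t_k$ and has magnitude at least $\zeta$. By (12), the error probabilities of its seven bits sum to at most $\zeta$. Its output is therefore within $\zeta$ of the ideal output, and it causes no critical comparison in the next layer.

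Writing $n_\ell$ for the number of faulty gates in layer $\ell$, we obtain
$$|\mathcal E_1|\le d_0+n_1,\qquad|\mathcal E_\ell|\le|\mathcal E_{\ell-1}|+n_\ell\quad(\ell\ge2).$$
So $|\mathcal E_\ell|\le2d_0=\kappa d$ in every layer, and
$$|y_\ell-\Gamma_\ell(x_{\ell-1})|\le\kappa.\tag{16}$$
For $\ell\ge2$, the vectors $\Gamma_\ell(x_{\ell-1})$ and $My_{\ell-1}$ differ only at gates with an input in $\mathcal E_{\ell-1}$. Hence
$$|y_\ell-My_{\ell-1}|\le8\kappa.\tag{17}$$

*Step 2: compatible profiles are close in every layer.* Let $\pi$ and $\pi'$ be compatible. Adjacent layers have different owners, so one of their combinations takes layer $\ell$ from $\pi'$ and layer $\ell-1$ from $\pi$. Applying (16) to this combination and to $\pi$ gives
$$|y_\ell(\pi)-y_\ell(\pi')|\le2\kappa\qquad(\ell\ge1).\tag{18}$$

*Step 3: the chain doubles in length at each layer.* Write $y^u_\ell=y_\ell(\pi^u)$. Call an interval $[u,v]$ *$\ell$-long* if $|y_\ell^u-y_\ell^v|\ge\alpha/2$.

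A flipped sensor changes all $B$ ideal outputs attached to it. So (16) gives $|y_1^0-y_1^J|\ge1/32-2\kappa\ge\alpha/2$, and $[0,J]$ is 1-long.

Let $[u,v]$ be $\ell$-long with $\ell<L$. Take the first $v'>u$ for which $[u,v']$ is $\ell$-long. By (18), $|y^u_\ell-y^{v'}_\ell|\le\alpha/2+2\kappa\le\alpha$. Lemma 5 and (17) then give
$$|y^u_{\ell+1}-y^{v'}_{\ell+1}|\ge3\alpha/2-16\kappa.$$
Take the first $v''>u$ for which $[u,v'']$ is $(\ell+1)$-long. Then $v''\le v'$, and (18) with the triangle inequality gives
$$|y^{v''}_{\ell+1}-y^{v'}_{\ell+1}|\ge\alpha-18\kappa\ge\alpha/2.$$
So every $\ell$-long interval contains two $(\ell+1)$-long intervals with disjoint interiors. It follows that $[0,J]$ contains $2^{L-1}$ intervals of positive integer length with disjoint interiors. ∎

## D Proof of Theorem 3

Use the grids of Section 4.1 with $\tau=(n\sqrt S\,H^{3/2}\sigma/m)^{1/2}$. Let $\mathcal W_h=\mathcal W\cap[0,H+1-h]^n$. A *plan* assigns a pair $(x_h(s),w_h(s))\in\mathcal X\times\mathcal W_h$ to every $(h,s)$, with $w_{H+1}=0$.

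**Step 1: a distribution over plans.** For a model $Q$, generate a plan backward in time. Given $w_{h+1}$, define the score
$$e^Q_{h,s}(x,w)=\max_c\ \chi_c\Big(\mathbb E_{a\sim x^c}\big[r_{i,h}(s,a)+Q_{h,s,a}w_{h+1,i}\big]-w_i\Big).$$
Draw $(x_h(s),w_h(s))$ from $\mathsf{Gibbs}(e^Q_{h,s})$, independently over $s$. Call the law of the whole plan $\mathcal L^Q$.

Agent $i$ samples a plan from $\mathcal L^{P^i}$ by Lemma 1, using the shared seed. It then plays its own factor of $x_h(s)$.

**Step 2: the true model's plan is nearly an equilibrium.** Draw a plan from $\mathcal L^P$, and let $\bar e_h$ be its largest score at step $h$. By backward induction, obedience pays agent $i$ at least $w_{1,i}(s)-\sum_h\bar e_h$. Any deviation pays at most $w_{1,i}(s)+\sum_h\bar e_h$. So the gap is at most $2\sum_h\bar e_h$.

By Lemma 3 and rounding of the NE payoff, each score has minimum at most $\tau$. Therefore
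$$\mathbb P(\bar e_h>\tau+t)\le S|\mathcal X||\mathcal W|e^{-t/\tau},$$
and integrating gives $\mathbb E\,\bar e_h\le\tau(2+\log S+2m\iota)$.

**Step 3: the agents usually draw this plan.** Given the same $w_{h+1}$, the scores under $P$ and $P^i$ differ by at most $H\sigma$. Lemma 2 and the chain rule give
$$\mathsf{KL}(\mathcal L^P\|\mathcal L^{P^i})\le SH(H\sigma/\tau)^2.$$
By Pinsker's inequality and Lemma 1, some agent's plan differs from the sample of $\mathcal L^P$ with probability at most $n\sqrt{2SH}\,H\sigma/\tau$. Since the gap never exceeds $H$,
$$\mathbb E\,\mathsf{gap}^P_{\mathsf{NE}}(\pi)\le2H\tau(2+\log S+2m\iota)+n\sqrt{2S}\,H^{5/2}\sigma/\tau.$$
Substituting $\tau$ proves the theorem. ∎

## E Proof of Theorem 4

**Step 1: the instance.** The states are $s_0$ and $\top$, and actions are bits. From $s_0$ at step 1, play moves to $\top$ with probability $p$ if $a_1=1$, and with probability $1/2$ if $a_1=0$. The only nonzero rewards are these:

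- agent 1 earns 1 in $\top$ at step 2;
- agent 2 earns $\mathbf 1\{a_2=a_3\}$ at step 1;
- agent 3 earns $a_3a_1+(1-a_3)a_2$ at step 1.

Suppose a rule always has expected gap at most $\varepsilon=\sqrt\sigma/32$.

**Step 2: agent 2 must track agent 1.** Condition on the seeds and on $\xi_1$. Let $f,g,z$ be the three agents' probabilities of playing 1.

If $f\ge g$, agent 3 can gain $(1-z)(f-g)$. Agent 2 can gain at least $(1-g)(2z-1)_+\ge(f-g)(2z-1)_+$. These gains sum to at least $|f-g|/2$, and the case $f<g$ is symmetric. Deviators see the signal, so $\mathbb E|f-g|\le4\varepsilon$.

Let $\bar f(p)$ and $\bar g(p)$ be the means of $f$ and $g$ after training at $p$. We have shown that $|\bar f(p)-\bar g(p')|\le4\varepsilon$ whenever $|p-p'|\le\sigma$. Hence $|\bar f(p)-\bar f(p')|\le8\varepsilon$ for such pairs.

**Step 3: agent 1 must respond to $p$.** Its gap bound gives $\bar f(\frac12+4\varepsilon)\ge\frac34$ and $\bar f(\frac12-4\varepsilon)\le\frac14$. Joining these two parameters in steps of at most $\sigma$ yields
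$$\frac12\le8\varepsilon\Big\lceil\frac{8\varepsilon}\sigma\Big\rceil\le\frac{64\varepsilon^2}\sigma+8\varepsilon\le\frac1{16}+\frac14,$$
a contradiction. ∎
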